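# A strict hierarchy of symmetry and dominance reasoning in integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional exponential separations between the rules of the proof system for integer programming of van Doornmalen, Eifler, Gleixner, and Hojny (2023). We consider certificates that keep the input constraints and add no integer variables, while continuous variables may be added freely. Redundance-based strengthening is then exponentially stronger than implicational reasoning, and dominance-based strengthening is exponentially stronger than redundance. Dominance over one unbounded variable is exponentially stronger than dominance over bounded variables, even if the latter may introduce any number of binary variables. All these rules together need exponential size on a program that becomes easy when either of our two restrictions is dropped. For substitution witnesses, we also prove an exponential lower bound that allows both the deletion of input constraints and linearly many new integer variables.

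## 1 Introduction

This paper concerns the size of certificates for the infeasibility of integer programs. The VIPR format [4] certifies branch-and-cut by deriving constraints that every solution satisfies. Symmetry handling and dual presolving discard solutions, so van Doornmalen, Eifler, Gleixner, and Hojny [9] built a richer system, following the pseudo-Boolean system of Bogaerts, Gocht, McCreesh, and Nordström [2]. It has two strengthening rules. *Redundance* repairs a discarded solution by one application of a witness map. *Dominance* applies witnesses repeatedly and uses an order to guarantee termination. In [9], this order may involve variables that are bounded on one side only. Rules of both kinds have since been implemented for general integer variables [8].

Every rule enlarges the verifier that has to be trusted, so one wants to know which rules are needed. The main case is whether dominance can be replaced by redundance. Kołodziejczyk and Thapen [13] showed that the pseudo-Boolean system with linear orders is equivalent to the quantified system $G_1$, whereas redundance gives extended resolution. This is conditional evidence, since these two systems are not known to differ. We are not aware of an earlier unconditional separation of the two rules.

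We obtain one for certificates that preserve the formulation. We also show that admitting unbounded variables in the order, which is where [9] departs from [2], gives a further exponential gain. These are two of the four gaps in a strict hierarchy of certificate classes.

Similar restrictions are customary for clausal proofs. Buss and Thapen [3] and Yolcu and Heule [14] separate redundancy rules without new variables or deletion. With deletion, these rules collapse to one class [3, 5], for which we know of no superpolynomial lower bound. For implicational reasoning with general splits, Gläser and Pfetsch [10] proved lower bounds for trees. Hirsch and Sluch [11] did so for dag-like proofs over variables that are not restricted to be binary. Neither result covers witnesses.

Our method starts from the known observation that the splits of an implicational proof must cover the relaxation [6, 7]. In the presence of witnesses, a fractional point only has to be *moved* into a split. Sec. 2 shows that the rules differ in how many moves they can make. As in Hrubeš's bounds for modal logics [12], we count one kind of inference, here the uses of integrality, and grant all others for free. Sec. 3 constructs programs in which the moves are tightly controlled. Sec. 4 treats the deletion of input constraints, and Sec. 5 lists what remains open.

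## 2 Certificates, Supports, and Walks

A *program* has $d$ integer variables and finitely many input constraints. Each constraint is a linear inequality or an implication $[\mathcal A\rightsquigarrow E]$ between linear inequalities. Equations stand for pairs of inequalities. The program is *linear* if it has no implications. We write $P\subseteq\mathbb R^d$ for the set of real points that satisfy the inequalities and implications. All our programs are infeasible. The objective bound of [9] therefore stays at $\infty$, and we omit the objective.

We recall the system of [9]. A configuration contains core constraints $\mathcal C$, derived constraints $\mathcal D$, a branching tree that is consistent with the core, and a number $\epsilon>0$. Each node $v$ carries a list $\sigma_v$ of signed variables that are bounded from above on the core. Two points are compared at the deepest node $v$ containing both. We have $p'\succ p$ if $\sigma_v(p')$ exceeds $\sigma_v(p)$ by at least $\epsilon$ in the first entry where they differ. We have $p'\succeq p$ if this holds or the two vectors are equal.

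A constraint $E$ enters $\mathcal D$ by *implication* if it follows from $\mathcal C\cup\mathcal D$. The strengthening rules instead require a witness $\omega$ such that, for every $p$ that satisfies $\mathcal C\cup\mathcal D$ and violates $E$,

- for *redundance*, $\omega(p)$ satisfies $\mathcal C\cup\mathcal D\cup\{E\}$ and $\omega(p)\succeq p$;
- for *dominance*, $\omega(p)$ satisfies $\mathcal C$ and $\omega(p)\succ p$.

Derived constraints can be deleted or transferred to the core. A core constraint can be deleted if it follows from the remaining core by implication, or by redundance when all $\sigma_v$ are empty. One may also add a variable, decrease $\epsilon$, and exchange the tree when $\mathcal D$ is empty. A *certificate* starts with the program as its core and ends by deriving the unsatisfiable constraint.

These conditions are semantic, so size is meaningful only relative to a verifier. We use the one outlined in [9, Sec. 4]. Constraints are integrality conditions, linear inequalities, and implications, and witnesses are rational affine maps. An *integer form* is an affine function of the integer variables with integer coefficients and constant term. Every side condition comes with a subproof, which may use

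1. aggregation and case distinctions that are valid for all real points;
2. splits $\lambda\le0\vee\lambda\ge1$ on integer forms $\lambda$, of which rounding is a special case;
3. an equation with an integer form, to show that a variable or a coordinate of a witness is integral.

The *size* of a certificate is its encoding length, including the program and the subproofs.

**Definition 1.** A certificate is *formulation-preserving* if it deletes no input constraint, including the integrality conditions, and imposes integrality on no new variable. Let $\mathsf{FULL}$ be the class of all certificates and $\mathsf{DOM}$ the class of formulation-preserving ones. A certificate in $\mathsf{DOM}$ belongs to

- $\mathsf{BDOM}$ if all variables in its trees are shown to be bounded on both sides;
- $\mathsf{RED}$ if it keeps the trivial initial tree and does not use dominance;
- $\mathsf{IMP}$ if, in addition, it does not derive constraints by redundance.

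The class $\mathsf{IMP}$ contains the VIPR certificates of infeasibility. The class $\mathsf{BDOM}$ retains the bounded orders of [2].

**Theorem 1.** *For each of the inclusions*
$$\mathsf{IMP}\subseteq\mathsf{RED}\subseteq\mathsf{BDOM}\subseteq\mathsf{DOM}\subseteq\mathsf{FULL}$$
*there are programs of encoding length polynomial in $n$ that have certificates of polynomial size in the larger class and need size $2^{\Omega(n)}$ in the smaller one. For the third inclusion, the programs contain implications, and the lower bound still holds if new binary variables are allowed. For the other three, the programs are explicit, linear, and bounded.*

Theorem 1 combines Theorems 2–5 below. Their lower bounds share the following setup.

Let $\Lambda$ be a finite set of integer forms in the original variables. A real point $p$ is *caught* if $0<\lambda(p)<1$ for some $\lambda\in\Lambda$, and *free* otherwise. We write
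$$p\to p'\quad\text{if}\quad p'_j\in\{\lambda(p):\lambda\in\Lambda\}\text{ for all }j\in[d].$$
Both notions ignore new variables. A *walk* of length $k$ is a sequence $p^0\to\dots\to p^k$ in $P$. For a configuration, let $C$ and $D$ be the sets of real points that satisfy the core and the derived constraints, respectively, ignoring integrality conditions. Let $C^\circ$ be the set of free points of $C$.

**Definition 2.** The set $\Lambda$ is a *support* of a formulation-preserving certificate if its steps satisfy the following conditions.

- (S1) If $E$ is derived by implication, then $C^\circ\cap D\subseteq E$.
- (S2) If $E$ is derived by redundance, then every $p\in(C^\circ\cap D)\setminus E$ has $\omega(p)\in C\cap D\cap E$, $\omega(p)\succeq p$, and $p\to\omega(p)$.
- (S3) If $E$ is derived by dominance, then every such $p$ has $\omega(p)\in C$, $\omega(p)\succ p$, and $p\to\omega(p)$.
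- (S4) A deleted core constraint satisfies (S1) or (S2), according to its justification, for the remaining core and no derived constraints.
- (S5) Every installed tree is consistent for $C^\circ$, and the bounds claimed for its variables hold on $C^\circ$.

**Lemma 1.** *A formulation-preserving certificate of size $S$ has a support with at most $S$ elements.*

*Proof.* Take the $d$ coordinate functions and all forms used in inferences of types 2 and 3. Inferences of type 1 hold at every real point, and those of type 2 hold at every free point. Inferences of type 3 establish $p\to\omega(p)$. ∎

The lower bounds of Sec. 3 use only Definition 2. They therefore remain true if constraints are arbitrary sets, witnesses are arbitrary maps, and all reasoning that is valid over the reals costs nothing.

**Lemma 2.** *Let $\Lambda$ be a support of a formulation-preserving certificate. Then from every $p\in P$ there is a walk to a caught point. Moreover:*

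*(a) if dominance is not used, its length can be bounded by the number of constraints derived by redundance;*

*(b) if the certificate is in $\mathsf{BDOM}$, its length can be bounded independently of $p$.*

*Proof.* Since the input constraints are kept, $C$ always projects into $P$.

For (a), follow one point of $C\cap D$ through the certificate, starting at $p$ and stopping when it is caught. Implication keeps a free point in $C\cap D$. Redundance either keeps it or replaces it by its image under $\omega$. A new variable is set to zero, and no other rule shrinks $C\cap D$. In the end $D=\emptyset$, so the point has been caught.

In general, say that $p$ *leads to* a set $Y$ if some walk from the projection of $p$ ends at a caught point or at the projection of a point of $Y$. We maintain two invariants:

- (W1) every $p\in P$ leads to $C$;
- (W2) every $p\in C^\circ$ leads to $\{r\in C^\circ\cap D:r\succeq p\}$.

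Initially, both hold with walks of length zero. For $D=\emptyset$, they prove the claim. The properties of $\succeq$ and $\succ$ that we need are collected in Lemma 7 in the appendix.

Implication, deletion of derived or implied constraints, decreasing $\epsilon$, and adding a variable preserve the invariants with the same walks. After a tree exchange, (W2) holds with $r=p$. A transfer preserves (W2), and the new (W1) follows by concatenating the old walks for (W1) and (W2).

For redundance, extend the walk to $r$ by the step $r\to\omega(r)$ if $r\notin E$. If a core constraint $E$ is deleted by redundance and $p\notin E$, first take the step $p\to\omega(p)$ into the old core and then use the old (W2). In this case, $\succeq$ holds for all pairs.

For dominance, set $p^0=p$ and repeat the following, stopping whenever a caught point is reached. Use (W2) to pass from $p^i$ to $r^i\in C^\circ\cap D$ with $r^i\succeq p^i$. If $r^i\in E$, stop. Otherwise, step to $p^{i+1}=\omega(r^i)$. Then $p^{i+1}\succ r^i\succeq p^i$, and hence $p^{i+1}\succ p^i$. By Lemma 7 the process terminates. If it ends at $r^i\in E$, then $r^i\succeq p$.

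In $\mathsf{BDOM}$, Lemma 7 bounds the number of rounds independently of $p$. Every rule then preserves the existence of a uniform bound on the walks in (W1) and (W2), which proves (b). ∎

We always cut a walk at its first caught point, so that all earlier points are free.

## 3 Exponential Gaps between the Transition Rules

### 3.1 Symmetry Handling

The first gap already arises from formulation symmetries. The program is a parity version of the diamond formulas of SMT solving [1]. Let $M=2^{n+1}$ and consider
$$\sum_{i=1}^n u_i=1,\qquad |u_i|\le nM,\qquad b_{i0}+b_{i1}=1,\qquad b_{ik}\ge0,\qquad |u_i-2y_{ik}|\le 2M(1-b_{ik})\tag{1}$$
for $i\in[n]$ and $k\in\{0,1\}$.

**Theorem 2.** *Program (1) has a polynomial-size certificate in $\mathsf{RED}$ whose witnesses are formulation symmetries. Every certificate in $\mathsf{IMP}$ has size at least $2^n$.*

*Proof.* For each $i$, derive $b_{i0}\ge b_{i1}$ by redundance, with the witness that swaps $(b_{i0},y_{i0})$ and $(b_{i1},y_{i1})$. Rounding gives $b_{i0}=1$. Thus $2\sum_i y_{i0}=1$, which one split refutes.

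For $s\in\{0,1\}^n$, choose a random point of $P$ with $b_{i,s_i}=1$ as follows. Draw $u_1,\dots,u_{n-1},e_1,\dots,e_n$ independently and uniformly from $[0,M]$, and set
$$u_n=1-\sum_{i<n}u_i,\qquad y_{i,s_i}=u_i/2,\qquad y_{i,1-s_i}=u_i/2+e_i.$$
Let $\lambda$ be an integer form with coefficient $\eta_{ik}$ on $y_{ik}$. Up to an integer constant, its value is
$$c_n+\sum_{i<n}(c_i-c_n)u_i+\sum_i\eta_{i,1-s_i}e_i,\qquad\text{where }c_i\in\tfrac12(\eta_{i0}+\eta_{i1})+\mathbb Z.$$
If this function is not constant, one of its coefficients has absolute value at least $1/2$. Then $\lambda$ catches the point with probability at most $2/M=2^{-n}$. If it is a nonintegral constant, then all $\eta_{i,1-s_i}$ vanish and all $\eta_{i,s_i}$ are odd. This happens for at most one $s$.

Hence any set of fewer than $2^n$ forms leaves a point of $P$ free. By Lemma 2(a), a support of a certificate in $\mathsf{IMP}$ catches every point of $P$. ∎

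### 3.2 A Program That Witnesses Cannot Simplify

To control witnesses, we use that integer forms cannot create new denominators. Let $m=4N+5$ and $K=2^m$. The *divisor program* is
$$x+\sum_{i=1}^N2^iy_i=K,\qquad\sum_{i=1}^Nb_i\ge1,\qquad 0\le y_i\le Kb_i,\qquad 0\le x-y_i\le K(1-b_i).\tag{2}$$
The constraints imply $0\le b_i\le1$. For $b\in\{0,1\}^N\setminus\{0\}$, put $B(b)=1+\sum_i2^ib_i$. The only real solution with these bits is
$$p_b=(b,x,y)=\bigl(b,\ K/B(b),\ bK/B(b)\bigr).$$
So the program asserts that a power of two has an odd divisor greater than one.

Let $\Pi$ be the set of $b$ for which $B(b)$ is prime. By the prime number theorem, $|\Pi|\ge2^N/N$ for large $N$.

**Lemma 3.** *Choose a block of $n$ of the bits and fix all others. Let $F(b)\in[0,2^n)$ be the number encoded by the block, and let $\lambda$ be an integer form. Among the $b\in\Pi$ with the fixed bits, at most $2\cdot3^{n/2}$ satisfy $0<\lambda(p_b)<1$, and at most $2\cdot3^{n/2}$ satisfy $\lambda(p_b)=F(b)^2$.*

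*Proof.* A larger set has more than $3^n$ unordered pairs, so two pairs have the same sum. This gives four distinct vectors with $b^1+b^2=b^3+b^4$. Put $(c_1,\dots,c_4)=(1,1,-1,-1)$, $B_j=B(b^j)$, and $Q=B_1B_2B_3B_4$. Then $2Q<K$.

We have $\lambda(p_b)=\alpha(b)K/B(b)+\beta(b)$ for integer affine functions $\alpha$ and $\beta$. Since $\sum_jc_j\beta(b^j)=0$,
$$Q\sum_jc_j\lambda(p_{b^j})\in K\mathbb Z.\tag{3}$$

In the first case, $\lambda(p_{b^j})=r_j/B_j$ with integers $0<r_j<B_j$. The number in (3) has absolute value below $2Q$, so it is zero. Reducing modulo $B_1$ gives $B_1\mid r_1B_2B_3B_4$. This is impossible because the $B_j$ are distinct primes.

In the second case, put $F_j=F(b^j)$. As $Q$ is odd, $K$ divides $\sum_jc_jF_j^2$, whose absolute value is below $K$. Thus $F_1^2+F_2^2=F_3^2+F_4^2$. Together with $F_1+F_2=F_3+F_4$, this gives $\{F_1,F_2\}=\{F_3,F_4\}$, a contradiction. ∎

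**Lemma 4.** *Consider any program containing (2). Let $p\in P$ be free, with bits $b\in\Pi$ and all coordinates in $\frac1{B(b)}\mathbb Z$. If $p\to p'\in P$, then all coordinates of $p'$ lie in $\frac1{B(b)}\mathbb Z$, all binary variables of $p'$ have value $0$ or $1$, and $p'$ has the same bits $b$.*

*Proof.* Each coordinate of $p'$ equals $\lambda(p)$ for some $\lambda\in\Lambda$. It therefore lies in $\frac1{B(b)}\mathbb Z$ and outside $(0,1)$. In particular, $b'$ is a 0/1 vector, and $x'=K/B(b')$ is in lowest terms. Hence $B(b')>1$ divides the prime $B(b)$. ∎

Additional integer variables make the program easy, because they allow us to halve $x$ and $y$ repeatedly. The following lemma is proved in the appendix.

**Lemma 5.** *Suppose a configuration contains (2) and $m(N+1)$ further integer variables. Suppose these do not occur in the tree, and that their only other constraints, if any, amount to the bounds $0\le v\le K$. Then a contradiction has a polynomial-size derivation by redundance and implication.*

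**Theorem 3.** *For large $N$, every certificate for (2) in $\mathsf{DOM}$ has size at least $(2/\sqrt3)^N/(2N)$. Polynomial-size certificates exist if either new integer variables or the deletion of input constraints is allowed.*

*Proof.* If $b\in\Pi$ and $p_b$ is free, then no walk leaves $p_b$, by Lemma 4. By Lemma 2, a support must therefore catch all these points. Lemma 3 with $n=N$ gives the bound.

A new variable can be declared integer by redundance, with the witness that sets it to zero. Lemma 5 then applies. The certificate that uses deletion instead is given in the appendix. ∎

### 3.3 Dominance and Redundance

We now put the variables needed for Lemma 5 into the program, but fix them to zero until a counter has reached an exponentially large value. Supplying spare variables that only the stronger system can use is the idea behind the guarded extension variables of Yolcu and Heule [14]; see also [3]. Our task is to build a counter that no witness can advance by much.

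Let $n=14h$ and $N=5hn$. Divide the bits of (2) into blocks $(l,a)$ with $0\le l<h$ and $a\in\mathbb Z/5\mathbb Z$. Block $(l,a)$ has bits $b_{l,a,i}$ for $0\le i<n$, and value $F_{l,a}=\sum_i2^ib_{l,a,i}$. The *counter program* consists of (2) and the following parts.

*Gears.* There are binary variables $k_h$ and $c_l\ge c'_l$, and integer variables
$$k_l=2k_{l+1}+c_l+c'_l\qquad(0\le l<h).$$

*Positions.* For each $l<h$, there are binary variables $e_{l,0},\dots,e_{l,5n-1}$ with sum one, and an integer variable $q_l$ with
$$k_l=5nq_l+\sum_j j\,e_{l,j}.$$
If $e_{l,j}=1$ and $j=an+r$ with $0\le r<n$, then gear $l$ is at *position* $j$ and in *sector* $a$.

*Registers.* Every bit $b_{l,a,i}$ has a register $s_{l,a,i}$. At position $an+r$, the *active* registers of gear $l$ are all $s_{l,a-1,i}$ and those $s_{l,a,i}$ with $i<r$. Consider a register $s$ with bit $b$ and block value $F$, and let $g$ be the sum of the $e_{l,j}$ over the positions where it is active. We impose
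$$0\le s\le2^ng,\qquad s\le2^nb,\qquad0\le F-s\le2^n(2-g-b).$$
For $g,b\in\{0,1\}$, this says $s=gbF$. We also add the integer variables $w_{l,a}=\sum_i2^is_{l,a,i}$.

*Spare variables.* There are $m(N+1)$ integer variables $v$ with $0\le v\le Kk_h$.

When gear $l$ is in sector $a$, we have $w_{l,a-1}=F_{l,a-1}^2$, and only its blocks $a-1$ and $a$ can have active registers. To skip a sector, a witness would have to produce the square of an inactive block by a linear form.

**Theorem 4.** *The counter program has a polynomial-size certificate in $\mathsf{BDOM}$. For large $h$, every formulation-preserving certificate without dominance has size at least $2^h/(28h)$.*

*Proof.* For the upper bound, install the one-node tree with $\sigma=(k_0,\dots,k_h)$ and $\epsilon=1$. These variables lie in $[0,3\cdot2^h]$. Write $c'_{-1}=1$ and $c'_h=k_h$, and call $l\in\{0,\dots,h\}$ *ready* if $c'_{l-1}=1$ and $c'_l=0$.

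Suppose $l<h$ is ready. Fix the value of $c_l$, the position $an+r$ of gear $l$, and the bit $b_{l,a,r}$. Consider the map that

- increases $k_l$ and $c_l+c'_l$ by one, and sets $c_{l-1}=c'_{l-1}=0$ if $l>0$;
- advances the position, increasing $q_l$ if the position wraps around;
- sets $s_{l,a,r}$ to $0$ or $F_{l,a}$, according to the fixed bit;
- clears the registers of block $(l,a-1)$ if $r=n-1$, and recomputes the variables $w$.

In each of the $O(hn)$ cases, this is an integer affine map. It preserves the input constraints, as one checks row by row using aggregation and splits on the bit in that row. It also increases $\sigma$. Dominance therefore excludes each case. For $l=h$, use the map that sets $k_h=1$ and $c_{h-1}=c'_{h-1}=0$.

Resolving the cases shows that no $l$ is ready. This yields $c'_0=1,\dots,c'_{h-1}=1$, and finally $k_h=1$. Lemma 5 completes the certificate.

For the lower bound, we may assume that there is a support with $|\Lambda|\le2^h$. A *state* is one of the $3^h$ integer vectors $k$ that satisfy the gear equations with $k_h=0$. For a state $k$ and $b\in\Pi$, there is a unique point $p_{b,k}\in P$ with these values in which the binary variables and the $q_l$ are integral. Its only fractional coordinates are among $x$ and the $y_i$.

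Call $b\in\Pi$ *good* if $B(b)>5n$ and, for all $\lambda\in\Lambda$ and all states $k$,

1. $\lambda(p_{b,k})\notin(0,1)$;
2. $\lambda(p_{b,k})\ne F_{l,a}^2$ for every block $(l,a)$ without active registers in state $k$.

Fix $k$, a block without active registers, and all bits outside that block. All variables outside (2) are then integer constants, so Lemma 3 applies. Every state has such a block. Hence conditions 1 and 2 exclude at most a fraction
$$2^h\cdot3^h\cdot(5h+1)\cdot2\,(\sqrt3/2)^{14h}\le2(5h+1)(6/7)^h$$
of $\{0,1\}^N$. Since $\Pi$ has density at least $1/N$, a good $b$ exists for large $h$. All its points $p_{b,k}$ are free.

Consider a step $p_{b,k}\to p'\in P$. By Lemma 4, the point $p'$ has bits $b$ and integral binary variables, so its gear values $k'_l$ are integers. Moreover, $q'_l$ lies in both $\frac1{5n}\mathbb Z$ and $\frac1{B(b)}\mathbb Z$, so it is an integer too. The position of gear $l$ in $p'$ is thus $k'_l\bmod5n$.

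Suppose gear $l$ moves from sector $a$ to sector $a'$. The coordinate $w'_{l,a'-1}=F_{l,a'-1}^2$ is the value of a form in $\Lambda$ at $p_{b,k}$. Condition 2 gives $a'-1\in\{a-1,a\}$. Therefore $\Delta_l=k'_l-k_l$ is congruent modulo $5n$ to a number in $(-n,2n)$.

We claim that $\Delta_l$ itself lies in $(-n,2n)$. This holds for $\Delta_h\in\{0,1\}$. If it holds for $\Delta_{l+1}$, then $|\Delta_l-2\Delta_{l+1}|\le2$ gives $-2n\le\Delta_l\le4n$. This interval meets no other translate of $(-n,2n)$ by a multiple of $5n$, which proves the claim.

A walk from $p_{b,0}$ to a caught point must reach a point with $k_h=1$, and hence $k_0\ge2^h$. Until then, $k_0$ grows by less than $2n$ per step. By Lemma 2(a), at least $2^h/(2n)$ constraints are derived by redundance. ∎

### 3.4 Unbounded Variables

For the remaining gap, we also let the weaker class introduce new *binary* variables. Their condition $v\in\{0,1\}$ counts as a single constraint, and they may occur in splits, witnesses, and trees. Extension variables and lexicographic dominance over them, which account for the strength found in [13], are then available without restriction.

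Take binary variables $b_i,f_i$ for $0\le i<n$, and put $B=2^n+\sum_i2^ib_i$ and $F=\sum_i2^if_i$. For a variable $v$, the expression $B\cdot v$ abbreviates $2^nv+\sum_i2^iv_i$, where the *product variables* $v_i$ satisfy
$$[b_i\le0\rightsquigarrow v_i=0],\qquad[b_i\ge1\rightsquigarrow v_i=v].$$
Define $F\cdot v$ analogously, without the term $2^nv$. Our program is
$$\begin{aligned}s&=B\cdot t,&\quad B\cdot x&=1+F\cdot s,&\quad t&\ge0,\\ \bar s&=B\cdot\bar t,& B\cdot\bar x&=F\cdot\bar s,&\bar t&=1,\end{aligned}\qquad F=\varphi(b).\tag{4}$$
The last condition is encoded by the clauses of a Boolean circuit for a function $\varphi$ chosen below, with a binary variable for each gate.

If all binary variables are integral, then $b$ determines $F$, the gates, and the barred variables, which are integers. The remaining solutions form a ray $p_b(t)$, $t\ge0$, on which
$$s=Bt,\qquad x=Ft+1/B.$$
On this ray, an integer form has the value
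$$\bigl(\alpha(b)F+\beta(b)+\gamma(f)B\bigr)\,t+\alpha(b)/B+\text{an integer constant}.\tag{5}$$
Here $\alpha,\beta,\gamma$ are integer affine functions. They are given by the vector $\pi\in\mathbb Z^{3n+3}$ of coefficients on $x,t,s$ and their product variables.

Say that $\pi$ *resolves* $b$ if $B$ is prime, the slope in (5) is zero, and $B\nmid\alpha(b)$. The following lemma is proved in the appendix by a random choice of $\varphi$.

**Lemma 6.** *There is a function $\varphi$ with a circuit of size polynomial in $n$ such that every $\pi$ resolves fewer than $n(3n+4)$ vectors $b$.*

**Theorem 5.** *For this $\varphi$, program (4) has a polynomial-size certificate in $\mathsf{DOM}$ whose only strengthening step is one application of dominance. Every certificate in $\mathsf{BDOM}$ has size $\Omega(2^n/n^3)$, even if it may introduce new binary variables.*

*Proof.* Install the one-node tree with $\sigma=(-t)$. Let $\omega$ subtract from $t,s,x$ and their product variables the corresponding barred variables. If $t\ge1$, then $\omega$ preserves all constraints by linearity and lowers $t$ by one. Dominance gives $t\le0$. Splits on the bits yield $s=0$ and $B\cdot x=1$, which fails both for $x\le0$ and for $x\ge1$.

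For the lower bound, we first adapt Lemma 1. Treat the conditions $v\in\{0,1\}$ on new variables as ordinary constraints, which are not ignored in $C$ and $D$. Replace each form that contains such variables by all forms obtained by fixing them to $0$ or $1$. A witness coordinate that is shown to be binary is then $0$ or $1$ at free points, so Definition 2 is satisfied. A certificate of size $S$ thus has a finite support $\Lambda$ whose forms have at most $S$ different vectors $\pi$.

There are $\Omega(2^n/n)$ vectors $b$ with $B$ prime. By Lemma 6, it suffices to show that each of them is resolved by one of these $\pi$. Suppose $b$ is not. By (5), every form in $\Lambda$ is then either an integer constant on the ray of $b$ or has nonzero slope.

Given $T\ge0$, let $t\in\frac1B\mathbb Z$ be so large that all forms of nonzero slope exceed $(F+1)T+1$ in absolute value at $p_b(t)$. This point is free, and its coordinates lie in $\frac1B\mathbb Z$.

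Let $p_b(t)\to p'\in P$. The binary variables of $p'$ are integral, so $p'=p_{b'}(t')$ for some $b'$ and $t'$. Its coordinates lie in $\frac1B\mathbb Z$, and hence so does $x'-F't'=1/B'$. This forces $b'=b$. The numbers $t'$ and $x'$ are not both integers, so one of them is the value of a form of nonzero slope. In either case, $t'>T$.

By induction on $k$, every sufficiently large $t\in\frac1B\mathbb Z$ has the property that no walk of length at most $k$ from $p_b(t)$ reaches a caught point. As $k$ is arbitrary, this contradicts Lemma 2(b). ∎

## 4 Certificates That Delete Input Constraints

Once input constraints are deleted, walks can leave $P$ and the preceding arguments fail. We can still prove a lower bound when all witnesses are *substitutions*, meaning that each coordinate is a variable $v$, its complement $1-v$, or an integer constant. These are the witnesses of [2] carried over to integer variables, and they include all permutation symmetries. The next result shows that they cannot replace the affine witnesses of [9].

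**Theorem 6.** *For every integer $c\ge0$, there are programs with $2n+2$ variables and polynomial-size certificates in $\mathsf{DOM}$ for which the following holds. Every certificate in $\mathsf{FULL}$ that uses only substitution witnesses and at most $cn$ new variables has size at least $n^n$.*

*Proof.* Let $d=2n+2$ and $L=(2d+1)^{c+5}$, and let $q$ be a prime in $[L^n,2L^n]$. Consider
$$t\ge0,\qquad0\le a_i\le L-1,\qquad[a_i=j\rightsquigarrow s_i=jqt],\qquad qz=1+\sum_{i=1}^nL^{i-1}s_i$$
for $i\in[n]$ and $0\le j<L$. Put $F=\sum_iL^{i-1}a_i$. Dominance with $\sigma=(-t)$ and the witness $(t,s_i,z)\mapsto(t-1,s_i-qa_i,z-F)$ gives $t\le0$. Enumerating the values of each $a_i$ gives $s_i=0$. Then $qz=1$, which one split refutes.

For the lower bound, note that each integer $F\in[0,L^n)$ defines a ray $p_F(t)$ in $P$ with $z=Ft+1/q$. Suppose an integer form with coefficients $\alpha$ on $z$ and $\beta$ on $t$ is a nonintegral constant on this ray. Then $q\nmid\alpha$ and $\alpha F+\beta\equiv0\pmod q$. So the linear part of the form determines $F$.

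Take a certificate of size $S<n^n$ with $d'\le d+cn$ variables, all of which we introduce at the start. A *pattern* assigns to each of them an original variable, a constant used by a witness, or the complement of one of these. There are finitely many patterns. Substituting them into the split forms of the certificate gives integer forms in the original variables, with at most
$$S(2d+1)^{d'}<L^n$$
different linear parts. Hence there is an $F$ on whose ray each of these forms is an integer constant or has nonzero slope. Choose $t$ so large that none of them takes a value in $(0,1)$ at $p_F(t)$.

Let $\Omega\subseteq\mathbb R^{d'}$ be the set of values of all patterns at $p_F(t)$. Every split of the certificate is valid on $\Omega$, and every witness maps $\Omega$ into itself. Replace all integrality conditions by the trivial constraint, and add $\Omega$ to every core. All side conditions of the rules remain true.

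The rules are sound for arbitrary sets as constraints [9, Thms. 1–12]: if they derive the unsatisfiable constraint with objective bound $\infty$, then the initial constraints have no common point. But $\Omega$ contains an extension of $p_F(t)\in P$, a contradiction. ∎

## 5 Outlook

A verifier that works on the input formulation loses an exponential factor if it drops redundance, dominance, or orders on unbounded variables. Any polynomial translation that eliminates dominance must introduce integer variables or delete input constraints. If it keeps the input constraints, Theorem 5 shows that new binary variables do not suffice.

Our programs use general integer variables with large or unbounded ranges. The method gives nothing for 0/1 programs, where $d$ forms catch every fractional point. In particular, it does not separate $G_1$ from extended resolution.

Two questions seem closest to these results. Is there a superpolynomial lower bound for affine witnesses with deletion of input constraints, but without new variables? And can consistent branching trees with many nodes shorten certificates superpolynomially? All short certificates in this paper use a single node.

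## A Auxiliary Results and Technical Proofs

### A.1 Auxiliary Results

The following facts are from [9], except for the uniform bound.

**Lemma 7.** *In every configuration of a certificate with a support, the relations on $C^\circ$ have the following properties.*

*(a) The relation $\succeq$ is a preorder containing $\succ$, the relation $\succ$ is transitive, and $p''\succ p'\succeq p$ implies $p''\succ p$.*

*(b) Every $\succ$-ascending sequence is finite. In $\mathsf{BDOM}$, the lengths of these sequences are bounded.*

*Proof.* If all $\sigma_v$ are empty, the claims are trivial. Otherwise, the tree is consistent for $C^\circ$ by (S5), since no rule enlarges $C^\circ$ while such a tree is installed, apart from adding unconstrained coordinates. Part (a) is then [9, Lems. 3 and 4], applied to the single core constraint $C^\circ$.

For (b), it suffices to consider the members of the sequence that lie in one leaf $v$, as the tree is finite. By transitivity, their vectors $\sigma_v$ ascend lexicographically with gap $\epsilon$. The first entry is bounded from above and rises by at least $\epsilon$ whenever it changes, so it changes finitely often. While it is constant, the same applies to the second entry, and so on. If all $\ell$ entries range over intervals of length at most $R$, the leaf contains at most $(1+R/\epsilon)^\ell$ members. ∎

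### A.2 Technical Proofs

**Proof of Lemma 5 (Halving with Spare Variables).** Name the spare variables $x^j$ and $y^j_i$ for $j\in[m]$, and put $x^0=x$ and $y^0=y$. For $j=0,\dots,m$, we derive
$$x^j+\sum_i2^iy^j_i=2^{m-j},\qquad x^j\ge0,\qquad[b_i\le0\rightsquigarrow y^j_i=0],\qquad[b_i\ge1\rightsquigarrow y^j_i=x^j].\tag{6}$$
For $j=0$, this follows from (2).

Given (6) for $j<m$, the integer form $\mu=2^{m-j-1}-\sum_i2^{i-1}y^j_i$ equals $x^j/2$. Derive $x^{j+1}=\mu$ by redundance, with the witness that overwrites $x^{j+1}$ by $\mu$. Derive the two implications for $y^{j+1}_i$ with the witnesses that overwrite it by $0$ and by $x^{j+1}$, respectively. These witnesses assign values in $[0,K]$, preserve all earlier constraints, and do not affect the order. A split on $b_i$ gives $2y^{j+1}_i=y^j_i$, and (6) follows for $j+1$.

For $j=m$, the right-hand side of the equation is $1$. If $x^m\le0$, the left-hand side is zero. If $x^m\ge1$, then each $b_i\ge1$ would make it at least $3$, so all $b_i$ vanish. This contradicts $\sum_ib_i\ge1$. ∎

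**Proof of Theorem 3 (Halving with Deletion).** By redundance, introduce continuous copies $X=x$ and $Y_i=y_i$. Derive the bounds on $b$, the constraints (6) with $j=0$ for $(X,Y)$, and the *links*
$$2^jx=X,\qquad[b_i\le0\rightsquigarrow y_i=0],\qquad[b_i\ge1\rightsquigarrow2^jy_i=X]$$
for $j=0$. Transfer all of these to the core. Delete the other derived constraints, and the input inequalities that contain $x$ or $y$, which are now implied.

We raise $j$ by one as follows, transferring each new link to the core. The links of the $y_i$ imply $2^jy_i=Y_i$. Hence $X=2^{j+1}\mu$ for the integer form $\mu=2^{m-j-1}-\sum_i2^{i-1}y_i$, and this does not use the link of $x$. Delete that link with the witness $x\mapsto2\mu$, and derive $2^{j+1}x=X$ with the witness $x\mapsto\mu$. Then, for each $i$, delete $[b_i\ge1\rightsquigarrow2^jy_i=X]$ with the witness $y_i\mapsto2x$, and derive its successor with the witness $y_i\mapsto x$.

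At $j=m$, the original integer variables satisfy (6) with right-hand side $1$, and we conclude as above. ∎

**Proof of Lemma 6 (Choice of the Function).** Let $n\ge2$, $\delta=3n+3$, and $\kappa=n\delta+n$. Identify bit strings of length $n$ with the field of order $2^n$, and let $\varphi$ be a uniformly random polynomial of degree less than $\kappa$. It has a circuit of polynomial size. Its values at any $\kappa$ distinct points are independent and uniform.

The slope in (5) is $\pi^Tu_b$, where $u_b=(F,Fb,1,b,B,Bf)\in\mathbb Z^\delta$ depends only on $b$ and $\varphi(b)$. Suppose some $\pi$ resolves $\kappa$ vectors. Divide them into a set $I$ of size $\delta$ and a set $J$ such that the $u_b$ with $b\in I$ span those with $b\in J$.

We bound the probability of this event for fixed $I$ and $J$. Condition on the values of $\varphi$ on $I$. They determine the lattice
$$L_I=\{\pi\in\mathbb Z^\delta:\pi^Tu_b=0\text{ for all }b\in I\}.$$
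For each $b\in J$, choose a vector of $L_I$ whose function $\alpha$ satisfies $B\nmid\alpha(b)$. If there is none, the event is impossible. The choice depends only on $b$ and the conditioned values.

If $u_b$ lies in the span of the directions from $I$, it is orthogonal to the chosen vector. This forces
$$\alpha(b)\varphi(b)+\beta(b)\equiv0\pmod B.$$
Since $B>2^n$ is prime, at most one value $\varphi(b)\in[0,2^n)$ satisfies this congruence. The conditional probability is therefore at most $2^{-n(\kappa-\delta)}$.

At most $2^{n-1}$ values of $B$ are prime, so there are at most $2^{(n-1)\kappa}$ choices of $(I,J)$. The total failure probability is at most $2^{n\delta-\kappa}=2^{-n}$. ∎
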